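# A THRESHOLD FOR DESCENT DIRECTIONS OF AN EXACT PENALTY FUNCTION

Claude

*Autonomous unpublished manuscript*

Coleman and Conn found an infeasible point which does not minimize their exact penalty function, and yet admits no descent direction however small the weight on the objective. We ask when such points occur in a typical problem. We answer this for their example with its single equation replaced by $m$ independent Gaussian homogeneous quadratic equations in $n$ unknowns.

Let $n\to\infty$ and $m/n\to\theta\in(0,1)$. If $\theta<\frac12$ then, with probability tending to one, a small enough weight provides a descent direction at every point other than a solution. If $\theta>\frac12$, points of the Coleman–Conn type exist with probability tending to one, and their expected number is exponential in $n$. The second regime disappears if the equations are penalized in the Euclidean norm.

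*Key words:* Nonlinear Programming, Exact Penalty Function, Descent Direction, Random Quadratic Equations, Morse Theory.

## 1. Introduction

Consider the problem

$$\begin{array}{ll}\text{minimize} & |x|^2,\qquad x\in\mathbf R^n,\\ \text{subject to} & |x|^2-1\ge0,\\ & q_i(x)/n=0,\quad i=1,\dots,m,\end{array}\tag{1}$$

where $|x|$ is the Euclidean norm and $q_i(x)=x^{\mathrm T}Q_ix$. The $Q_i$ are independent GOE matrices, that is, matrices $(Y+Y^{\mathrm T})/2$ where $Y$ has independent standard normal entries. The solutions of (1) are the common zeros of the $q_i$ on the unit sphere $S$. The exact penalty function is

$$p(x,\mu)=\mu|x|^2-\min(0,|x|^2-1)+\frac{h(x)}n,\qquad h(x)=\sum_{i=1}^m|q_i(x)|.\tag{2}$$

A vector $d$ is a *descent direction* at $x$ if $p(x+\alpha d,\mu)<p(x,\mu)$ for all small $\alpha>0$. We call $x$ a *trap* for $\mu$ if

(1) it is infeasible,
(2) it satisfies the first-order conditions for $p$ in [6, Corollary 1],
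(3) $p$ has no descent direction there,
(4) it is nevertheless not a local minimizer of $p$.

A trap is *permanent* if it is a trap for every $\mu\in(0,\frac12]$.

Coleman and Conn [6] exhibited a permanent trap in a planar problem. Up to scale, their problem has the objective and the inequality of (1), together with one linear equation. They noted that reducing $\mu$ often frees a descent method from an infeasible point, and their example shows that it need not. Later work has dealt with nonsmooth saddles by second-order conditions along parabolas [5], or by showing that certain proximal methods almost surely avoid them [7]. To our knowledge it has not been asked when reducing $\mu$ suffices in a typical problem.

The purpose of this paper is to show that, for problem (1), the answer changes at $m=n/2$. Let $C$ be a large absolute constant, let $n$ be large, and suppose that $1\le m\le n-C\sqrt n$. Each of the following holds with probability at least $1-e^{-n}$.

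(a) If $m\le n/2-C\sqrt n$, then for all $0<\mu\le1/n$ there is a descent direction at every point other than a solution (Theorem 2).

(b) If $m\ge n/2+Cn/\log n$, there is a permanent trap (Theorem 4).

(c) If $h$ is replaced by the Euclidean norm of $(q_1,\dots,q_m)$, the conclusion of (a) holds in the whole range of $m$ (Theorem 3).

In case (b) we also show that the expected number of permanent traps is at least $n^{-C}\big(2^m\binom nm\big)^{1/2}$.

The value $n/2$ has a simple source. A line tangent to $a$ active quadrics stays on them only if its direction solves $a$ further quadratic equations, in a space of dimension about $n-a$. For (a) we must find a suitable such direction at every one of the first-order points. For (b) we must prove that some infeasible first-order point has nearly all its constraints active, and this we do by a topological argument.

The closest work on random equations concerns their solvability and their sum of squares. Subag [13] proved that real zeros exist with high probability when $m\le n-1$. Montanari and Subag [12] find one in polynomial time when $m\le n-C\sqrt{n\log n}$, by following directions of negative curvature of the sum of squares. The mechanism behind (c) is theirs. By (b), the corresponding straight directions can be missing for the $l_1$ penalty function as soon as $m/n$ exceeds $\frac12$ by a fixed amount.

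## 2. Counting critical points

Throughout, $C_0,C_1,c_1,c_2,k_0$ are positive absolute constants, and $C',c'$ are absolute constants that may change from line to line. We count critical points by the Kac–Rice method, as is done for smooth random functions in [3, 8].

Let $l\ge2$, $0\le a\le l-2$, $v\ge1$ and $k=l-1-a$. Let $W/\sqrt v,R_1,\dots,R_a$ be independent GOE matrices of order $l$. A *critical pair* is a point $(x,w)\in S^{l-1}\times[-1,1]^a$ such that

$$x^{\mathrm T}R_ix=0\quad(1\le i\le a),\qquad\Big(W+\sum_iw_iR_i\Big)x=tx\quad\text{for some }t.\tag{3}$$

Its *value* is $t=x^{\mathrm T}Wx$. Let $T=\{x,R_1x,\dots,R_ax\}^\perp$, and let a hat denote the restriction of a quadratic form to $T$. Define

$$H=\hat W+\sum_iw_i\hat R_i-tI,\qquad\sigma(d)=d^{\mathrm T}\hat Wd+\sum_i|d^{\mathrm T}\hat R_id|,\qquad\rho=(v+|w|^2)^{1/2}.$$

The *index* of the pair is the number of negative eigenvalues of $H$. We shall see that $H$ governs descent along curves and $\sigma$ governs descent along lines.

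**Theorem 1.** *Almost surely there are finitely many critical pairs, and at each of them $\dim T=k$, $H$ is nonsingular and $|w_i|<1$ for all $i$.*

*Let $\mathcal E$ be a Borel condition on $(w,t,\hat W,\hat R_1,\dots,\hat R_a)$ that does not depend on the orthonormal basis chosen in $T$. The expected number of critical pairs satisfying $\mathcal E$ is*

$$\frac{2\sqrt\pi\,(l-1)!}{\Gamma(l/2)\,k!\,(2\pi)^{a/2}}\int_{[-1,1]^a}v\rho^{-(l+1)}\,\mathbf E_w\big[\,|\det H|\,\mathbf 1_{\mathcal E}\big]\,dw.\tag{4}$$

*Under $\mathbf E_w$, and the corresponding probability $\mathbf P_w$, the variable $t$ is $N(0,v)$, the matrices $\hat W/\sqrt v$ and $\hat R_i$ are GOE of order $k$, and all are independent.*

**Proof.** Let $\Pi_x$ be the projection on $x^\perp$, and put $M=W+\sum w_iR_i$. Critical pairs are zeros of

$$F(x,w)=(\Pi_xMx,\ x^{\mathrm T}R_1x,\dots,x^{\mathrm T}R_ax).$$

For each $(x,w)$ this is a nondegenerate Gaussian vector that depends linearly on the data. By parametric transversality, almost surely all zeros are regular. The Kac–Rice formula [4, Chapter 6], which here is the coarea formula on the manifold of all triples (data, $x$, $w$) with $F=0$, gives the required expectation as

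$$\iint(\text{density of }F(x,w)\text{ at }0)\;\mathbf E\big[\,|\det F'|\,\mathbf 1_{\mathcal E}\mid F(x,w)=0\big]\,dx\,dw.$$

At a zero, let $J$ have columns $R_ix\in x^\perp$. Then

$$F'=\begin{bmatrix}M|_{x^\perp}-tI&J\\2J^{\mathrm T}&0\end{bmatrix},\qquad|\det F'|=2^a\det(J^{\mathrm T}J)\,|\det H|.$$

So regularity gives $\dim T=k$ and $\det H\ne0$, and compactness gives finiteness.

By invariance we may take $x=e_l$. The corner entries, the remaining entries of the last columns, and the leading blocks of order $l-1$ are independent. The density of $F$ at $0$ is $(\pi\rho^2)^{-(l-1)/2}(2\pi)^{-a/2}$.

Given $F=0$, the $l-1$ rows of $J$ are independent centred normal vectors with covariance $\frac12(I-ww^{\mathrm T}/\rho^2)$. This matrix has determinant $2^{-a}v/\rho^2$, so

$$\mathbf E\big[2^a\det(J^{\mathrm T}J)\mid F=0\big]=\frac v{\rho^2}\,\frac{(l-1)!}{k!}.$$

The conditioning affects neither $t$ nor the leading blocks, and $T$ is determined by $J$. Hence $t,\hat W,\hat R_i$ have the stated law and are independent of $J$. Multiplying by the area $2\pi^{l/2}/\Gamma(l/2)$ of the sphere gives (4). Finally, (4) vanishes for the condition that some $|w_i|=1$. ∎

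The same transversality argument shows that, almost surely, $0$ is a regular value on the sphere of every subfamily of our quadratic forms. We assume these almost sure properties from now on.

We need one bound on determinants. Suppose a symmetric matrix $B$ of order $r$ is the sum of two matrices. The first has independent centred normal entries on and above the diagonal. The second is diagonal, with entries that are multiples of one centred normal variable. If all variances are at most $4$, then

$$\mathbf E(\det B)^2\le\mathbf E\big(\|B\|_F^2/r\big)^r\le(C'r)^r,\tag{5}$$

because $\mathbf E(\chi^2_s)^r\le(s+2r)^r$.

**Corollary 1** (upper bound). *The expected number of critical pairs satisfying $\mathcal E$ is at most $e^{C_0l}\sup_w\mathbf P_w(\mathcal E)^{1/2}$.*

**Proof.** Under $\mathbf P_w$ we have $H=\rho X-tI$, where $X$ is GOE of order $k$ and independent of $t$. By (5) and the Cauchy–Schwarz inequality, the expectation in (4) is at most $\rho^k(C'k)^{k/2}\mathbf P_w(\mathcal E)^{1/2}$. Also

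$$\int_{\mathbf R^a}v\rho^{-(a+2)}\,dw=\frac{\pi^{a/2}}{\Gamma(a/2+1)}.$$

By Stirling's formula, the factor multiplying $\sup_w\mathbf P_w(\mathcal E)^{1/2}$ is at most $C'^{\,l}\big((a+k)^{a+k}/(a^ak^k)\big)^{1/2}$. This is at most $(\sqrt2\,C')^l$. ∎

Corollary 1 is useful for events whose probability is smaller than a prescribed exponential. The next lemma supplies them by the concentration argument of Guionnet and Zeitouni [9].

**Lemma 1.** *Let $X$ be GOE of order $k$, and let $j>0$. Except with probability $\exp(-c_1^2j^4/(8k^2))$, at least $k/2-j$ eigenvalues of $X$ are less than $-c_1j/\sqrt k$. In particular,*

$$\mathbf P(X\succeq-I)\le e^{-c_2k^2}\qquad\text{for }k\ge k_0.\tag{6}$$

**Proof.** By [1, Theorem 1], the expected number of eigenvalues of $X$ in an interval of length $s$ is at most $C'\sqrt k\,s$. Put $\delta=c_1j/\sqrt k$. Let $\psi$ equal $1$ on $(-\infty,-2\delta]$, equal $0$ on $[-\delta,\infty)$, and be linear in between.

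By symmetry $X$ has on average $k/2$ negative eigenvalues. Hence $\mathbf E\operatorname{tr}\psi(X)\ge k/2-j/2$ if $c_1$ is small enough. By the Hoffman–Wielandt inequality, $\operatorname{tr}\psi(X)$ is a $(\sqrt k/\delta)$-Lipschitz function of the underlying standard normal entries. Gaussian concentration gives the first assertion, and $j=k/4$ gives (6). ∎

**Corollary 2** (local minimizers). *Let $R_0,\dots,R_b$ be independent GOE matrices of order $l$, with $l-1-b\ge k_0$. Let $v_0\ge0$ be an integer, and define on $S^{l-1}$*

$$g(x)=\sqrt{v_0}\,x^{\mathrm T}R_0x+\sum_{i=1}^b|x^{\mathrm T}R_ix|.$$

*Except with probability $3^b\exp\big(C_0l-c_2(l-1-b)^2/2\big)$, we have $\min g<-1$ if $v_0\ge1$, and $\min g=0$ if $v_0=0$.*

**Proof.** Suppose the conclusion fails, and let $x$ minimize $g$. Let $A$ index the terms $x^{\mathrm T}R_ix$, $i\ge1$, that vanish, and let $s_i$ be the signs of the others. Put $W=\sqrt{v_0}R_0+\sum_{i\notin A}s_iR_i$ and $v=v_0+b-|A|$. In both cases $v\ge1$ and $g(x)\ge-1$.

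Apply the first- and second-order necessary conditions [6, Corollaries 1 and 2] in a chart of the sphere. They give $w$ such that $(x,w)$ is a critical pair for $W$ and $(R_i)_{i\in A}$, with $t=g(x)$ and $H\succeq0$. Writing $H=\rho X-tI$ and using $\rho\ge1$, we obtain $X\succeq-I$. Now use (6) and Corollary 1 for each of the at most $3^b$ choices of $A$ and $s$. ∎

We return to problem (1). For $x\in S$ with $h(x)>0$, define

$$A=\{i\mid q_i(x)=0\},\qquad a=|A|,\qquad v=m-a,\qquad W=\sum_{i\notin A}\operatorname{sgn}(q_i(x))\,Q_i.$$

We call $x$ an *infeasible critical point* if it belongs to a critical pair for $W$ and $(Q_i)_{i\in A}$. Then $w$ is unique, $t=h(x)>0$, and

$$k=n-1-m+v\ge n-m.\tag{7}$$

Summing Corollary 1 over the active sets and signs, we see that the expected number of infeasible critical points satisfying $\mathcal E$ is at most

$$3^ne^{C_0n}\sup_{a,w}\mathbf P_w(\mathcal E,\ t>0)^{1/2}.\tag{8}$$

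Corollary 2 with $v_0=0$ shows that, if $m\le n-C\sqrt n$ and $C$ and $n$ are large,

$$\mathbf P(h\text{ has no zero on }S)\le e^{-3n}.\tag{9}$$

## 3. Existence of descent directions

In Theorems 2, 3 and 4, $C$ is a sufficiently large absolute constant and $n$ exceeds an absolute constant.

**Theorem 2.** *Suppose that $1\le m\le n/2-C\sqrt n$. With probability at least $1-e^{-n}$, for every $\mu\in(0,1/n]$, the function $p$ has a descent direction at every point that does not solve* (1).

**Proof.** At an infeasible critical point we have $k-1-a=n-2-2a\ge2C\sqrt n$. Under $\mathbf P_w$, the function $\sigma$ has the form of $g$ in Corollary 2, with $l=k$, $b=a$ and $v_0=v$. Hence

$$\mathbf P_w\Big(\min_{|d|=1}\sigma(d)\ge-1\Big)\le3^n\exp(C_0n-2c_2C^2n).$$

By (8) and (9), the following two statements hold with probability at least $1-e^{-n}$. The function $h$ has a zero on $S$, and every infeasible critical point has a unit vector $d\in T$ with $\sigma(d)<-1$. Assume both, and let $x$ be a point that does not solve (1).

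(i) Suppose $h(x)=0$. Then $x=rz$, where $z\in S$ is a zero of $h$, $r\ge0$ and $r\ne1$. On this ray $p=\mu r^2+\max(0,1-r^2)$, which decreases strictly as $r$ moves towards $1$.

(ii) Suppose $h(x)>0$, and write $x=rz$ with $z\in S$ and $r>0$. For a unit vector $d\perp z$ we have $|x+\alpha d|^2=r^2+\alpha^2$, so

$$p(x+\alpha d,\mu)-p(x,\mu)\le\mu\alpha^2+\frac{h(x+\alpha d)-h(x)}n.\tag{10}$$

The directional derivative of $h$ is

$$h'(x;d)=2r\max_{w\in[-1,1]^A}d^{\mathrm T}\Pi_z\Big(W+\sum_{i\in A}w_iQ_i\Big)z.$$

If $z$ is not a critical point, the compact convex set of vectors $\Pi_z(W+\sum w_iQ_i)z$ omits the origin. Separation then gives $d\perp z$ with $h'(x;d)<0$, and this is a descent direction by (10).

If $z$ is a critical point, take a unit vector $d\in T$ with $\sigma(d)<-1$. By (3), $d$ is also orthogonal to $Wz$. So $h(x+\alpha d)=h(x)+\alpha^2\sigma(d)$ for small $\alpha$, and the right side of (10) equals $\alpha^2(\mu+\sigma(d)/n)<0$. ∎

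For comparison, let $q=(q_1,\dots,q_m)$, and let $\tilde p$ be obtained from (2) by replacing $h(x)$ with $|q(x)|$.

**Theorem 3.** *If $1\le m\le n-C\sqrt n$, the conclusion of Theorem 2 holds for $\tilde p$.*

**Proof.** Consider the critical points $(z,u)$ of $\Phi=\sum u_iq_i(z)$ on $S\times S^{m-1}$. We count those at which $\sum u_iQ_i\succeq-I$ on $T=\{z,Q_1z,\dots,Q_mz\}^\perp$. By invariance, the Kac–Rice integrand may be evaluated at $(e_n,e_m)$.

There the gradient of $\Phi$ is $(2\Pi_zQ_mz,q_1(z),\dots,q_{m-1}(z))$, whose density at $0$ is at most $1$. The Hessian is

$$\begin{bmatrix}2(Q_m|_{z^\perp}-q_m(z)I)&2J\\2J^{\mathrm T}&-q_m(z)I\end{bmatrix},\qquad J=[\Pi_zQ_1z,\dots,\Pi_zQ_{m-1}z].$$

It is independent of the gradient and satisfies (5). Given that the gradient vanishes, $Q_m|_T$ is GOE of order $n-m$. By (6) and the Cauchy–Schwarz inequality, the expected count is at most

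$$(C'/n)^{n/2}(C'/m)^{m/2}(C'n)^{(n+m)/2}e^{-c_2(n-m)^2/2}\le e^{-3n}.$$

Here the first two factors bound the areas of the spheres, and we have used $(n/m)^{m/2}\le e^n$. So we may assume that there are no such critical points, and by (9) that $h$ has a zero on $S$.

Points with $q(x)=0$ are treated as in (i) above. Otherwise put $z=x/|x|$, and note that (10) holds for $\tilde p$ and $|q|$. If $z$ is not critical for $|q|$ on $S$, there is a first-order descent direction.

If $z$ is critical, put $u=q(z)/|q(z)|$. Then $(z,u)$ is critical for $\Phi$, so some unit $d\in T$ has $u^{\mathrm T}q(d)<-1$. Since $q(x+\alpha d)=q(x)+\alpha^2q(d)$, the change in $\tilde p$ is at most $\alpha^2(\mu+u^{\mathrm T}q(d)/n)+O(\alpha^4)$. This is negative for small $\alpha>0$. ∎

## 4. Permanent traps

**Theorem 4.** *Suppose that $n/2+Cn/\log n\le m\le n-C\sqrt n$.*

(i) *With probability at least $1-e^{-n}$, the function $p$ has a permanent trap. It may be taken to be an infeasible critical point of index at least $(n-m)/2-Cn^{3/4}$.*

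(ii) *The expected number of permanent traps is at least $n^{-C}\big(2^m\binom nm\big)^{1/2}$.*

The proof rests on four claims. The first tells us how to recognize a trap.

**Claim 1.** *Let $x$ be an infeasible critical point with $t<n/2$ and positive index. Let $\mu\in(0,\frac12]$, and suppose that $n\mu+\sigma(d)>0$ for all unit vectors $d\in T$. Then $x$ is a trap for $\mu$.*

**Proof.** Put $\lambda=\mu+t/n$, so that $0<\lambda<1$. By (3),

$$2\mu x+\frac2nWx=2\lambda x-\frac2n\sum_{i\in A}w_iQ_ix.$$

Together with $|w_i|<1$, this is the first-order condition of [6]. It also shows that the directional derivative of $p$ along $d$ is

$$2\big(\lambda x^{\mathrm T}d+\max(0,-x^{\mathrm T}d)\big)+\frac2n\sum_{i\in A}\big(|d^{\mathrm T}Q_ix|-w_id^{\mathrm T}Q_ix\big).$$

This is positive unless $d\in T$. For a unit vector $d\in T$ and small $\alpha>0$,

$$p(x+\alpha d,\mu)-p(x,\mu)=\alpha^2(\mu+\sigma(d)/n)>0.$$

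So there is no descent direction. If $x$ were a local minimizer of $p$, it would be a local minimizer of $h$ on $S$. Then $H\succeq0$ by [6, Corollary 2], contrary to hypothesis. ∎

The second claim uses no randomness beyond the nondegeneracy established in Section 2. It reverses the Morse-theoretic proof of Lefschetz's theorem [2]: if all indices were large, the solution set would resemble projective space too closely. Lefschetz-type properties of real intersections of quadrics are studied in [11].

**Claim 2.** *If $1\le m\le n-1$ and $h$ has a zero on $S$, then there is an infeasible critical point of index at most $(n-m+2)/2$.*

**Proof.** Regard the $q_i$ and $h$ as functions on $P=S/\{\pm1\}=\mathbf{RP}^{n-1}$. The zero set $Z$ of $h$ is a nonempty closed manifold of dimension $D=n-1-m$. Since $q$ is a submersion along $Z$, for small $\delta>0$ the set $\{h\le\delta\}$ contains no infeasible critical point and deformation retracts onto $Z$.

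We use Morse theory for constrained problems [10, Chapter 3] in the following form. Consider a smooth function with compact lower level sets, on a set defined by inequalities whose active gradients are independent. Suppose the Kuhn–Tucker points between two regular levels have strict complementarity and nonsingular reduced Hessians. Then the higher of the two lower level sets is obtained from the other, up to homotopy, by attaching one cell for each such point. The dimension of the cell is the number of negative eigenvalues of the reduced Hessian.

Apply this to $\sum y_i$ on

$$\{(x,y)\in P\times\mathbf R^m\mid y_i-q_i(x)\ge0,\ y_i+q_i(x)\ge0,\ i=1,\dots,m\}.$$

The active gradients are independent, because $0$ is a regular value of each subfamily of the $q_i$. Lowering $y_i$ to $|q_i(x)|$ retracts the lower level sets onto those of $h$.

The Kuhn–Tucker points at positive levels are the infeasible critical points. For $i\in A$ their multipliers are $(1\pm w_i)/2>0$, and the other active multipliers equal $1$. Their reduced Hessians are congruent to $H$. Thus $P$ is obtained from $Z$, up to homotopy, by attaching cells whose dimensions are the indices.

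Put $r=\lceil D/2\rceil$, and suppose that every index exceeds $r+1$. With coefficients mod $2$, the relative cohomology of $(P,Z)$ then vanishes in degrees up to $r+1$. So restriction from $P$ to $Z$ is an isomorphism in degrees up to $r$.

Let $\xi$ generate the cohomology ring of $P$. Then $\xi^r\ne0$ on $Z$. By Poincaré duality, $\xi^r$ pairs nontrivially with a class of degree $D-r\le r$, and that class can only be $\xi^{D-r}$. Hence $\langle\xi^D,[Z]\rangle=1$.

But $Z$ is the boundary of the compact manifold $\{q_1=\dots=q_{m-1}=0,\ q_m\ge0\}\subset P$, so $\langle\xi^D,[Z]\rangle=0$. This contradiction shows that some index is at most $r+1\le(n-m+2)/2$. ∎

**Claim 3.** *Let $j=C_1n^{3/4}$, with $C_1$ large enough. The expected number of infeasible critical points of index less than $k/2-j$ is at most $e^{-3n}$.*

**Proof.** When $t>0$, the matrix $H=\rho X-tI$ has at least as many negative eigenvalues as $X$. By Lemma 1, the probability in (8) is at most $\exp(-c_1^2C_1^4n/8)$. ∎

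Put $v^*=2j+3$. By (7), a critical point whose index lies between $k/2-j$ and $(n-m+2)/2$ violates at most $v^*$ constraints. We now show that such points are traps.

**Claim 4.** *Under the hypothesis of Theorem 4, the expected number of infeasible critical points that have $v\le v^*$ and are not permanent traps is at most $e^{-3n}$.*

**Proof.** Let $K=2(C_0+\log3+4)$. By (8) and Claim 1, it suffices to show that, outside four events each of $\mathbf P_w$-probability at most $e^{-Kn}$, the condition $t>0$ implies that $t<n/2$, that the index is positive, and that $\sigma>0$ on the unit sphere of $T$.

First, $\mathbf P_w(t\ge n/2)\le\exp(-n^2/(8v^*))\le e^{-Kn}$ for large $n$.

Second, $\mathbf P_w(t>0,\ H\succeq0)\le e^{-c_2k^2}\le e^{-Kn}$, by (6) and (7).

Third, put $\hat R_0=\hat W/\sqrt v$. Let $\Lambda$ be the maximum of $|\sum_{i=0}^au_i\,y^{\mathrm T}\hat R_iz|$ over unit vectors $u,y,z$. For fixed $u,y,z$ the sum is normal, with variance at most $1$. The maximum over $\frac14$-nets of the three spheres is at least $\Lambda/4$, and these nets may be chosen to give at most $9^{2n}$ triples. Hence

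$$\mathbf P_w(\Lambda>L\sqrt n)\le2\cdot9^{2n}e^{-L^2n/32}\le e^{-Kn}$$

for a suitable absolute constant $L\ge1$.

Fourth, suppose that $\Lambda\le L\sqrt n$ and that $\sigma(d)\le0$ for some unit vector $d$. Put $\eta=(v^*/n)^{1/2}$, so that $\eta\le n^{-1/10}$ for large $n$. Then

$$\sum_{i=1}^a|d^{\mathrm T}\hat R_id|\le|d^{\mathrm T}\hat Wd|\le L\eta n.\tag{11}$$

The left side is a $2Ln$-Lipschitz function on the unit sphere. Fix an $\eta$-net of that sphere with at most $(3/\eta)^k$ points. At some point $d'$ of the net, the left side of (11) is at most $3L\eta n$.

For fixed $d'$, the numbers $d'^{\mathrm T}\hat R_id'$ are $a$ independent standard normal variables, and $a\ge m-v^*\ge n/3$. Bounding their density by $1$ and using the volume of the $l_1$ ball, the probability at one net point is at most

$$\frac{(6L\eta n)^a}{a!}\le(18eL\eta)^a.$$

The fourth event therefore has probability at most $(54eL)^n\eta^{a-k}$. Now

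$$a-k=2a-n+1\ge2m-n-2v^*\ge\frac{Cn}{\log n}.$$

So this probability is at most $(54eL)^ne^{-Cn/10}$, which is at most $e^{-Kn}$ when $C$ is large. ∎

**Proof of Theorem 4.** (i) Except with probability $3e^{-3n}$, the function $h$ has a zero on $S$ and there are no points of the kinds counted in Claims 3 and 4. The point given by Claim 2 then has index at least $k/2-j\ge(n-m)/2-j$. It has $v\le v^*$, and so is a permanent trap.

(ii) By Claim 4, it suffices to prove the bound for the infeasible critical points at which only the last equation is violated and $q_m>0$. These correspond to the critical pairs with $t>0$ for $W=Q_m$ and $R_i=Q_i$, $i<m$. We use (4) with $l=n$, $a=m-1$, $v=1$ and $k=n-m$.

Let $X$ be GOE of order $k$, and let $0\le\tau\le(2k)^{-1/2}$. Expanding the determinant gives

$$\mathbf E\det(\tau I-X)=\sum_i(-1)^i\binom k{2i}(2i-1)!!\,2^{-i}\tau^{k-2i}.$$

Suppose $k$ is even. The constant term has modulus $\Gamma((k+1)/2)/\sqrt\pi$. Relative to it, the term in $\tau^{2s}$ has modulus at most $(2k\tau^2)^s/(2s)!$, and these ratios for $s\ge1$ sum to at most $\cosh1-1<0.6$.

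Suppose $k$ is odd. Conditioning on all entries but the last diagonal one shows that $\mathbf E|\det(X-\tau I)|$ is at least $\sqrt{2/\pi}$ times the same quantity for order $k-1$. So in both cases

$$\mathbf E|\det(X-\tau I)|\ge c'k^{-1}\Gamma(k/2+1).$$

The event $0<t\le(2k)^{-1/2}$ has probability at least $c'k^{-1/2}$. Taking $\tau=t/\rho$, we obtain

$$\mathbf E_w\big[\,|\det H|\,\mathbf 1_{t>0}\big]\ge c'k^{-3/2}\rho^k\,\Gamma(k/2+1).$$

Next, $\int_{[-1,1]^{m-1}}\rho^{-m}dw$ is the area of the central projection onto $S^{m-1}$ of one facet of the cube $[-1,1]^m$. It therefore equals $\pi^{m/2}/(m\Gamma(m/2))$. Since $\rho\le\sqrt m$ on the domain of integration, (4) is at least

$$n^{-C'}\,\frac{(n-1)!\;\Gamma(k/2+1)}{\Gamma(n/2)\,k!\;2^{m/2}\,\Gamma(m/2)}.$$

Both $\Gamma(s/2)$ and $\Gamma(s/2+1)$ equal $2^{-s/2}\sqrt{s!}$ up to factors polynomial in $s$. The last expression is thus at least $n^{-C'}\big(2^m\binom nm\big)^{1/2}$, as required. ∎

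**Remarks.** (1) The lower bound on $m$ was used only for the fourth event in Claim 4. Without it we still have $\sigma(d)\ge-L\eta n$ for unit $d\in T$. By Claim 1, for every $1\le m\le n-C\sqrt n$, with probability at least $1-e^{-n}$, there is a point which is a trap for all $\mu\in[C'n^{-1/8},\frac12]$. So the requirement in Theorem 2 that $\mu$ be small cannot be dropped. Traps occur on both sides of $m=n/2$, and what changes there is whether reducing $\mu$ removes them all.

(2) When $m/n\to\theta\in(\frac12,1)$, the index of the trap in Theorem 4(i) is of order $n$. Thus $p$ decreases along curves tangent to any vector in a subspace of dimension of order $n$, although it increases initially along every line.

## 5. Concluding remarks

The example of [6] is symmetric about a line, and one might suspect that its behaviour is an accident of that symmetry. Problem (1) retains the radial objective and inequality, but its equations are generic. For this problem, permanent traps are the rule when $m/n$ tends to a limit between $\frac12$ and $1$, while for a limit below $\frac12$ reducing $\mu$ always provides a descent direction, with high probability. Theorem 3 attributes the difference to the kinks that the $l_1$ norm has at infeasible points.

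Our results concern the existence of descent directions in one Gaussian model. They do not say that a particular algorithm converges to a trap. We have not located the transition within the interval from $n/2-C\sqrt n$ to $n/2+Cn/\log n$. Finally, the exponential count is proved only in expectation; what is proved with high probability is that a permanent trap exists.

## References

[1] M. Aizenman, R. Peled, J. Schenker, M. Shamis and S. Sodin, "Matrix regularizing effects of Gaussian perturbations", *Communications in Contemporary Mathematics* 19 (2017) 1750028.

[2] A. Andreotti and T. Frankel, "The Lefschetz theorem on hyperplane sections", *Annals of Mathematics* 69 (1959) 713–717.

[3] A. Auffinger, G. Ben Arous and J. Černý, "Random matrices and complexity of spin glasses", *Communications on Pure and Applied Mathematics* 66 (2013) 165–201.

[4] J.-M. Azaïs and M. Wschebor, *Level sets and extrema of random processes and fields* (Wiley, Hoboken, 2009).

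[5] A. Ben-Tal and J. Zowe, "Necessary and sufficient optimality conditions for a class of nonsmooth minimization problems", *Mathematical Programming* 24 (1982) 70–91.

[6] T.F. Coleman and A.R. Conn, "Second-order conditions for an exact penalty function", *Mathematical Programming* 19 (1980) 178–185.

[7] D. Davis and D. Drusvyatskiy, "Proximal methods avoid active strict saddles of weakly convex functions", *Foundations of Computational Mathematics* 22 (2022) 561–606.

[8] Y.V. Fyodorov, "Complexity of random energy landscapes, glass transition, and absolute value of the spectral determinant of random matrices", *Physical Review Letters* 92 (2004) 240601.

[9] A. Guionnet and O. Zeitouni, "Concentration of the spectral measure for large matrices", *Electronic Communications in Probability* 5 (2000) 119–136.

[10] H.Th. Jongen, P. Jonker and F. Twilt, *Nonlinear optimization in finite dimensions* (Kluwer, Dordrecht, 2000).

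[11] A. Lerario and E. Lundberg, "Gap probabilities and Betti numbers of a random intersection of quadrics", *Discrete & Computational Geometry* 55 (2016) 462–496.

[12] A. Montanari and E. Subag, "On Smale's 17th problem over the reals", arXiv:2405.01735 (2024).

[13] E. Subag, "Concentration for the zero set of large random polynomial systems", arXiv:2303.11924 (2023).
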